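# OPTIMAL SPLITTING OF MAXIMAL MONOTONE OPERATORS WITH EUCLIDEAN RESOLVENTS UNDER SYMMETRIC NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for a sum of two maximal monotone operators in a Banach space use resolvents with a nonlinear kernel adapted to the norm. We determine what can be achieved with linear kernels when the norm is a symmetric norm on $\mathbb R^d$. We assume that a primal-dual solution lies in the unit ball, measure the residual by the distances to the two graphs, and count only resolvent evaluations. In $\ell_p^d$, $1\le p\le\infty$, the best residual that a deterministic method can guarantee after $n\le 10^{-8}d$ evaluations is, up to absolute constants,
$$\min\Big\{1,\ \frac1n\Big(\frac dn\Big)^{|1/2-1/p|}\Big\},$$
and a corresponding formula holds for every symmetric norm. The lower bound allows a new metric at each evaluation. The upper bound needs only the two Euclidean resolvents of the Douglas–Rachford method, with one fixed stepsize. For $p=1$ and $p=\infty$ it gives $O(d^{1/3}\varepsilon^{-2/3})$ evaluations for residual $\varepsilon$, against $O(d^{1/2}\varepsilon^{-1})$ for accelerated Hilbert space methods. We also show that in a reflexive space not isomorphic to a Hilbert space, no deterministic method with linear kernels has a uniform rate.

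*2020 Mathematics Subject Classification.* 47H05, 90C25, 90C60, 49M27.

*Key words and phrases.* Splitting methods, variable metric methods, oracle complexity, symmetric norms, cutting planes.

## 1. Introduction

Let $A,B:X\to\mathcal P(X^*)$ be maximal monotone operators on a real reflexive Banach space $X$. We are concerned with the inclusion
$$0\in A(z)+B(z), \tag{1.1}$$
and with methods that have access to $A$ and $B$ only separately. Put
$$G_A=\{(y,-a):a\in A(y)\},\qquad G_B=\{(x,b):b\in B(x)\}.$$
The solutions of (1.1) are the first components of the points of $S_e(A,B)=G_A\cap G_B$. We give $X\times X^*$ the norm $\|(z,w)\|=(\|z\|^2+\|w\|_*^2)^{1/2}$, and define the *residual* of $P\in X\times X^*$ as
$$\operatorname{res}(P)=\operatorname{dist}(P,G_A)+\operatorname{dist}(P,G_B). \tag{1.2}$$
All rates below refer to pairs $(A,B)$ for which $S_e(A,B)$ meets the unit ball.

In a Hilbert space the situation is well understood. The Douglas–Rachford method [19] and the projective method of Eckstein and Svaiter [9] use the resolvents $(I+\lambda A)^{-1}$ and $(I+\lambda B)^{-1}$. Halpern's iteration for the composition of the reflected resolvents has residual $O(1/n)$ after $n$ steps [18], which is the optimal order for nonexpansive maps [23].

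Iusem and Svaiter [13] carried projective splitting over to Banach spaces, and Combettes and Nguyen [7] gave a strongly convergent method for composite problems. The geometry of $X$ enters the method of [13] twice:

i) the resolvents become $(f'+\lambda A)^{-1}$ and $(f'+\lambda B)^{-1}$, for an auxiliary function $f$ such as a power of the norm;

ii) the projection onto the separating hyperplane in $X\times X^*$ becomes a Bregman projection.

These changes have very different costs. The second does not involve $A$ or $B$. The first requires new solvers for both operators, and leads to a nonlinear equation even when the operator is linear. It is observed in [13, Remark 3.5] that the auxiliary functions in (i) and (ii) may be unrelated. This raises the question of how much of the geometry can be moved from (i) to (ii). What is lost if all resolvents must have the form $(M+A)^{-1}$ or $(M+B)^{-1}$ with $M$ linear, while the rest of the method is unrestricted?

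In infinite dimensions every uniform guarantee is lost. If $X$ is not isomorphic to a Hilbert space, no deterministic method of this kind can guarantee a residual below $1/8$ in any fixed number of steps (Theorem 5.2). The question is therefore a quantitative one about finite dimensional spaces, such as discretizations of $L^p$.

Let $X=(\mathbb R^d,\|\cdot\|)$. Write $x_1^\downarrow\ge x_2^\downarrow\ge\cdots$ for the absolute values of the coordinates of $x$ in decreasing order, followed by zeroes, and define
$$|x|_{(n)}^2=\frac1n\Big(\sum_{i\le n}x_i^\downarrow\Big)^2+\sum_{i>n}(x_i^\downarrow)^2,\qquad r_n(X)=\max_{\|x\|\le1}|x|_{(n)},\qquad D_n=r_n(X)\,r_n(X^*). \tag{1.3}$$
Thus $D_1$ is the distortion between $\|\cdot\|$ and the Euclidean norm. For $X=\ell_p^d$ and $n\le d$ one has $D_n=(d/n)^\nu$, where $\nu=|1/2-1/p|$. Call the norm *symmetric* if it is invariant under permutations and sign changes of the coordinates.

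A comparison of norms turns the Hilbert rate into $O(D_1/n)$. For symmetric norms in dimension $d\ge\max\{3n,12\}$, methods that form linear combinations of Euclidean resolvent values cannot improve on $\min\{1,D_1/n\}$ (Proposition 5.3). Our main result is that the optimal residual is instead of order
$$\min\{1,\ D_n/n\}. \tag{1.4}$$
More precisely:

a) For every norm on $\mathbb R^d$ and every $n$, a residual of at most an absolute constant times (1.4) is reached with $n$ evaluations of $(I+\lambda A)^{-1}$ and $(I+\lambda B)^{-1}$, for a single value of $\lambda$ (Theorem 4.4).

b) For every symmetric norm and $n\le10^{-8}d$, no deterministic method does better by more than an absolute factor. This holds even if it chooses a new positive definite matrix $M$ at each step, and even if $A$ and $B$ are normal cones of affine subspaces (Theorem 5.6).

In this setting, then, a suitable outer step gives a polynomial gain over Douglas–Rachford, and variable metrics give no further gain in the worst case. For every symmetric norm, $O(d^{1/3}\varepsilon^{-2/3})$ Euclidean resolvents suffice for residual $\varepsilon$.

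The closest earlier results concern linear or convex problems. Following Christiano, Kelner, Madry, Spielman and Teng [5], Ene and Vladu [10] solve $\ell_1$ and $\ell_\infty$ regression with $O(d^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log d)$ *reweighted* least squares problems. The exponent $\nu/(1+\nu)$ of $d$ that results from (1.4) appears for $\ell_p$ regression in [2]. It is extended in [1], which also gives lower bounds for zero-respecting methods with a proximal oracle. For matrix games on a Euclidean ball and a simplex, $\varepsilon^{-2/3}$ matrix-vector products are sufficient [14] and deterministically necessary [15], up to logarithms. Gains from a mismatch between the geometry of the domain and that of the oracle are the subject of a question of Guzmán [12] and, for Lipschitz convex minimization, of recent preprints such as [21]. The bound (1.4) applies to arbitrary maximal monotone operators, needs no reweighting, and has no logarithmic factors.

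Section 2 contains the preliminaries, including a dimension-free estimate for a centroid method. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 is devoted to the lower bounds.

## 2. Preliminaries

We first specify the methods under consideration. A *linear query* consists of an operator $T\in\{A,B\}$, a vector $s\in X^*$, and a bounded linear map $M:X\to X^*$ with $\langle x,Mx\rangle>0$ for $x\ne0$. The map $M$ need not be symmetric. The *answer* is the pair $(x,t)$ such that
$$t\in T(x),\qquad Mx+t=s.$$
The answer is unique. It exists if $X$ is finite dimensional, and also if $T$ is the normal cone of a finite dimensional affine subspace, which are the only cases we need.

A *deterministic method with $n$ linear queries* chooses at most $n$ queries, each as a function of the previous answers, and then returns a point of $X\times X^*$. We write $\mathcal E_n(X)$ for the infimum, over these methods, of the worst residual (1.2) over all pairs $(A,B)$ such that $S_e(A,B)$ meets the unit ball. Other centers and radii reduce to this case by translation and scaling.

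On $\mathbb R^d$ we use the standard pairing. We write $|\cdot|$ for the Euclidean norm, $\Pi_Z$ for the orthogonal projection onto a subspace $Z$, $\delta_i$ for the coordinate vectors and $\mathbf 1=\sum_i\delta_i$. A symmetric norm is nondecreasing in the absolute value of each coordinate, and its dual is symmetric. Averaging over permutations gives
$$\frac{\|x\|_1}{d}\,\|\mathbf 1\|\le\|x\|,\qquad\text{and hence}\qquad\|\mathbf 1\|\,\|\mathbf 1\|_*=d. \tag{2.1}$$
For a vector $x$ of any length, put
$$H(x)=\sum_i\min\{x_i^2,|x_i|\}.$$

**Proposition 2.1.**

i) *For every $x$, $\ |x|/\sqrt n\le|x|_{(n)}\le|x|$ and $H(x)\le\sqrt n\,|x|_{(n)}+|x|_{(n)}^2$. For every norm, $D_n\ge1/n$.*

ii) *If the norm is symmetric and $n\le d$, there is $x$ with $\|x\|\le1$, $|x|=r_n(X)$ and $x_1=\dots=x_n\ge x_{n+1}\ge\dots\ge x_d\ge0$. It satisfies*
$$|x|^2\le2n\sum_{1\le l\le d/n}x_{ln}^2. \tag{2.2}$$

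iii) *If the norm is symmetric, then $D_n\le2\sqrt{d/n}$ for all $n$.*

iv) *If $X=\ell_p^d$ and $n\le d$, then $D_n=(d/n)^{\nu}$ with $\nu=|1/2-1/p|$.*

*Proof.* i) The first two inequalities compare the $\ell_1$ and $\ell_2$ norms of the $n$ largest coordinates. The third follows from $H(x)\le\sum_{i\le n}x_i^\downarrow+\sum_{i>n}(x_i^\downarrow)^2$. If $\|x\|=\|y\|_*=\langle x,y\rangle=1$, then $|x||y|\ge1$, so $D_n\ge1/n$.

ii) Take a nonnegative decreasing maximizer in (1.3), and replace its first $n$ coordinates by their mean. This does not increase the norm. For (2.2), use $x_i=x_n$ for $i\le n$, and $x_i\le x_{ln}$ for $ln<i\le(l+1)n$.

iii) For $n>d$, (2.1) gives $D_n=d/n$. For $n\le d$, take $x$ and $y$ as in (ii), for $X$ and $X^*$ respectively. Put $L=\lfloor d/n\rfloor$, $a=(x_{ln})_{l\le L}$ and $b=(y_{ln})_{l\le L}$. Repeating each entry of $a$ exactly $n$ times gives a vector dominated by $x$, and likewise for $b$ and $y$. Hence $n|\langle ga,b\rangle|\le1$ for every signed permutation $g$. Averaging the square over $g$ yields $n^2|a|^2|b|^2\le L$, and (2.2) gives $|x|^2|y|^2\le4L$.

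iv) By duality we may take $p\ge2$. Hölder's inequality gives $r_n(\ell_p^d)\le d^\nu$, with equality for a multiple of $\mathbf 1$. For the conjugate exponent $p'$, a vector as in (ii) has $x_1\le n^{-1/p'}$. Thus $|x|^2\le x_1^{2-p'}\le n^{-2\nu}$, with equality for a unit vector with $n$ equal nonzero coordinates. □

We need three classical facts.

**Proposition 2.2.** *For a log-concave probability density on $\mathbb R^N$, every closed halfspace containing the centroid has probability at least $1/e$.*

*Proof.* This is the log-concave form of Grünbaum's inequality; see [20, Section 5]. □

**Proposition 2.3.** *If $(Y_1,\dots,Y_k)$ is a centered Gaussian vector and $\kappa>0$, then $\mathbb P(\max_j|Y_j|\le\kappa)\ge\prod_j\mathbb P(|Y_j|\le\kappa)$.*

*Proof.* This is Šidák's inequality [24]. □

**Proposition 2.4.** *Let $X$ be finite dimensional, $T$ maximal monotone and $(z,w)\in X\times X^*$. There is $(x,t)$ in the graph of $T$ with $\langle x-z,t-w\rangle=-\frac12\|(x-z,t-w)\|^2$.*

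*Proof.* Let $J=\partial(\frac12\|\cdot\|^2)$. The operator $T+J(\cdot-z)$ is maximal monotone and coercive, hence onto (see also [25]). Take $t\in T(x)$ with $w-t\in J(x-z)$. □

Let $\mu$ be the probability measure on $\mathbb R^N$ with density proportional to
$$\prod_{i=1}^N\exp\big(-\sqrt{1+x_i^2}\,\big).$$
Let $\sigma_0^2$ be the variance of one coordinate, and put $\kappa=4\sigma_0$. This is an absolute constant.

The next lemma concerns the center of gravity method [17] for $\mu$. Centroids of log-concave measures were used to bound mistakes in linear classification in [11], and heavy-tailed priors are a familiar way to exploit sparsity [8]. What matters here is that the bound does not involve $N$.

**Lemma 2.5.** *Let $\Omega_1=\mathbb R^N$. For $j=1,\dots,k$, let $c^j$ be the centroid of $\mu$ restricted to $\Omega_j$, let $u^j$ be a Euclidean unit vector, and put*
$$\Omega_{j+1}=\{x\in\Omega_j:\langle u^j,x-c^j\rangle\ge0\}.$$
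*If $\bar x$ satisfies $\langle u^j,\bar x-c^j\rangle\ge\kappa$ for all $j\le k$, then $k\le4H(\bar x)$.*

*Proof.* Applying Proposition 2.2 to both sides of each cut, we see that all the sets $\Omega_j$ have positive measure and that
$$\mu(\Omega_{k+1})\le(1-1/e)^k. \tag{2.3}$$
The symmetric set $L=\{y:|\langle u^j,y\rangle|\le\kappa\text{ for all }j\le k\}$ satisfies $\bar x+L\subset\Omega_{k+1}$. We bound $\mu(\bar x+L)$ from below.

The function $V(t)=\sqrt{1+t^2}$ is even, with $|V'|\le1$ and $V''\le1$. Therefore
$$\tfrac12[V(t+h)+V(t-h)]-V(t)\le\min\{h^2,|h|\}.$$
If $\varrho$ denotes the density of $\mu$, the symmetry of $L$ and $\varrho$ gives
$$\mu(\bar x+L)=\int_L\frac{\varrho(y+\bar x)+\varrho(y-\bar x)}2\,dy\ge\int_L\sqrt{\varrho(y+\bar x)\varrho(y-\bar x)}\,dy\ge e^{-H(\bar x)}\mu(L). \tag{2.4}$$

Next, take $s=1+t^2$ in the identity
$$e^{-\sqrt s}=\int_0^\infty e^{-s\tau}(4\pi\tau^3)^{-1/2}e^{-1/(4\tau)}\,d\tau.$$
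It shows that each factor of $\mu$ is a mixture of centered Gaussian laws. So $\mu$ is the law of $(s_ig_i)_{i\le N}$, where all the variables are independent, the $g_i$ are standard Gaussian, $s_i>0$ and $\mathbb Es_i^2=\sigma_0^2$.

For all $a>0$ we have $\mathbb P(|g_1|\le a)\ge e^{-3/a^2}$. Indeed, the left side is at least $1-a^{-2}\ge e^{-2/a^2}$ if $a\ge\sqrt2$, and at least $a/4\ge e^{-3/a^2}$ otherwise. Conditioning on $(s_i)$, and using Proposition 2.3 and then Jensen's inequality, we obtain
$$\mu(L)\ge\mathbb E\exp\Big(-\frac3{\kappa^2}\sum_{j\le k}\sum_is_i^2(u_i^j)^2\Big)\ge e^{-3k/16}. \tag{2.5}$$
Since $-\log(1-1/e)-3/16>1/4$, the result follows from (2.3)–(2.5). □

## 3. A splitting algorithm with Euclidean resolvents

In this section and the next, $X=(\mathbb R^d,\|\cdot\|)$ carries an arbitrary norm. We work in $\mathbf E=(X\times X^*)^2$, with one copy of $X\times X^*$ for each operator, and put $G=G_A\times G_B$. For $\xi=(P,Q)\in\mathbf E$, with $P=(y,v)$ and $Q=(x,b)$, define
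$$q(\xi)=\langle x,b\rangle-\langle y,v\rangle.$$
Let $[\xi,\zeta]=q(\xi+\zeta)-q(\xi)-q(\zeta)$ be the associated symmetric bilinear form. The monotonicity of $A$ and $B$ gives
$$q(\xi-\xi')\ge0\qquad(\xi,\xi'\in G). \tag{3.1}$$

For $\eta>0$ define the convex function
$$\Theta_\eta(\xi)=\frac\eta2\Big\|\frac{P+Q}2\Big\|^2+\frac1{2\eta}\|Q-P\|^2.$$
With $(\sigma_1,\sigma_2)=(P+Q)/2$ and $(\tau_1,\tau_2)=Q-P$, we have $q(\xi)=\langle\sigma_1,\tau_2\rangle+\langle\tau_1,\sigma_2\rangle$. Hence the norm $\sqrt{2\Theta_\eta}$ is its own dual with respect to $[\cdot,\cdot]$. In particular, for $s\ge0$,
$$\min\{[\xi,\zeta]:\Theta_\eta(\zeta)=s^2\}=-2s\sqrt{\Theta_\eta(\xi)},\qquad|q(\xi)|\le\Theta_\eta(\xi). \tag{3.2}$$
This way of handling monotone sets is that of Simons [25].

Let $\Lambda=(2200\kappa+4)^2$. Given a budget $n$, Algorithm CS (Centroid Splitting) runs as follows.

i) **Initialization:** Put
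$$\lambda=r_n(X)/r_n(X^*),\qquad\varepsilon=\Lambda D_n/n.$$
If $\varepsilon>1$, return $0$. Otherwise let $j_*$ be the largest integer with $2^{j_*}\varepsilon\le1$, put $\bar\xi^0=0$, and perform stages $j=0,\dots,j_*$.

ii) **Start of stage $j$:** Put $\varepsilon_j=2^j\varepsilon$, $U_j=8^{-j}\varepsilon/2$, $\Theta=\Theta_{\varepsilon_j}$ and
$$K_0=\{\zeta\in\mathbf E:\Theta(\zeta-\bar\xi^j)\le9U_j\},\qquad\Omega_1=\mathbb R^{4d}.$$
Define the affine bijection $\Phi:\mathbf E\to\mathbb R^{4d}$ by
$$\Phi\big(\bar\xi^j+((z,w),(\tilde z,\tilde w))\big)=\frac{2\kappa}{\sqrt{U_j}}\Big(\frac z{\sqrt\lambda},\ \sqrt\lambda\,w,\ \frac{\tilde z}{\sqrt\lambda},\ \sqrt\lambda\,\tilde w\Big).$$
Repeat steps (iii) and (iv) for $k=1,2,\dots$

iii) **Proximal step:** Let $c^k$ be the centroid of $\mu$ restricted to $\Omega_k$, and write $\zeta^k=\Phi^{-1}(c^k)=((z^k,w^k),(\tilde z^k,\tilde w^k))$. Solve
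$$y^k+\lambda a^k=z^k-\lambda w^k,\qquad a^k\in A(y^k), \tag{3.3}$$
$$x^k+\lambda b^k=\tilde z^k+\lambda\tilde w^k,\qquad b^k\in B(x^k), \tag{3.4}$$
and put $\xi^k=((y^k,-a^k),(x^k,b^k))\in G$.

iv) **Cutting step:** Define
$$\psi_k(\zeta)=q(\xi^k-\zeta)-(q+\Theta)(\zeta-\bar\xi^j),\qquad K_k=\{\zeta\in K_{k-1}:\psi_k(\zeta)\ge U_j/8\}. \tag{3.5}$$
If $K_k$ is empty, go to (v). Otherwise let $u^k$ be the unit vector pointing from $c^k$ to its Euclidean projection onto $\Phi(K_k)$, and put
$$\Omega_{k+1}=\{c\in\Omega_k:\langle u^k,c-c^k\rangle\ge0\}.$$

v) **Averaging step:** Choose weights $\theta_1,\dots,\theta_k\ge0$ with sum $1$ such that
$$\sum_{i\le k}\theta_i\psi_i(\zeta)<U_j/8\qquad\text{for all }\zeta\in K_0. \tag{3.6}$$
End the stage with $\bar\xi^{j+1}=\sum_i\theta_i\xi^i$.

After the last stage, write $\bar\xi^{j_*+1}=(\bar P,\bar Q)$ and return $\bar Q$.

**Remark 3.1.** The operators occur only in (3.3) and (3.4), which are evaluations of $(I+\lambda A)^{-1}$ and $(I+\lambda B)^{-1}$. The same $\lambda$ is used throughout.

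**Remark 3.2.** On the diagonal $\zeta=((z,w),(z,w))$ we have
$$-q(\xi^k-\zeta)=\langle z-x^k,b^k-w\rangle+\langle z-y^k,a^k+w\rangle,$$
which is the separating function of [9] and [13]. Our cuts are deliberately deeper, as in level methods [16]. The sets $K_k$ are meant to become empty, and their emptiness provides the weights in (3.6). The schedule of stages is related to recursive regularization [3].

**Remark 3.3.** Computing a centroid in $\mathbb R^{4d}$ is far more expensive than the projection step of [13], and we have not tried to make the constants small. Our results concern the number of evaluations of the operators, not the arithmetic cost.

## 4. Convergence analysis

We first show that each proximal step produces a cut of guaranteed Euclidean depth.

**Lemma 4.1.** *In every stage, the functions $\psi_k$ are concave and the sets $K_k$ are compact and convex. Moreover, $|\Phi(\zeta)-c^k|\ge\kappa$ for all $\zeta\in K_k$.*

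*Proof.* The difference $q(\xi^k-\zeta)-q(\zeta-\bar\xi^j)$ is affine in $\zeta$, which gives the first statement.

Put $|(z,w)|_\lambda^2=|z|^2/\lambda+\lambda|w|^2$ and $|(P,Q)|_\lambda^2=|P|_\lambda^2+|Q|_\lambda^2$. By (3.3) and (3.4),
$$\xi^k-\zeta^k=\big((s,s/\lambda),(\tilde s,-\tilde s/\lambda)\big),\qquad s=y^k-z^k,\quad\tilde s=x^k-\tilde z^k. \tag{4.1}$$
Write $\zeta-\zeta^k=((z,w),(\tilde z,\tilde w))$. Using $\langle\alpha,\beta\rangle\le|\alpha+\beta|^2/4$, we get
$$q(\xi^k-\zeta)=\frac{\langle z-s,s-\lambda w\rangle+\langle\tilde z-\tilde s,\tilde s+\lambda\tilde w\rangle}\lambda\le\frac{|z-\lambda w|^2+|\tilde z+\lambda\tilde w|^2}{4\lambda}\le\frac12|\zeta-\zeta^k|_\lambda^2.$$
If $\zeta\in K_k$, the left side is at least $U_j/8$, because $q+\Theta\ge0$. So $|\zeta-\zeta^k|_\lambda\ge\sqrt{U_j}/2$. It remains to note that $\Phi$ multiplies $|\cdot|_\lambda$-distances by $2\kappa/\sqrt{U_j}$. □

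**Proposition 4.2.** *Algorithm CS is well defined. Stage $j$ performs at most $1+320\kappa\sqrt{nD_n/\varepsilon_j}$ proximal steps, and the whole algorithm evaluates at most $n$ resolvents.*

*Proof.* Suppose that $\zeta\in K_k$. By Lemma 4.1, the vectors $u^1,\dots,u^k$ are defined, and the characterization of projections gives $\langle u^i,\Phi(\zeta)-c^i\rangle\ge\kappa$ for $i\le k$. Hence $k\le4H(\Phi(\zeta))$ by Lemma 2.5.

Write $\zeta-\bar\xi^j=(P,Q)$. Since $\zeta\in K_0$ and $\varepsilon_j\le1$,
$$\max\{\|P\|,\|Q\|\}\le\Big\|\frac{P+Q}2\Big\|+\frac{\|Q-P\|}2\le\sqrt{18U_j}\,\Big(\frac1{\varepsilon_j}+\frac{\varepsilon_j}4\Big)^{1/2}\le5\sqrt{U_j/\varepsilon_j}.$$
The choice of $\lambda$ gives $r_n(X)/\sqrt\lambda=\sqrt\lambda\,r_n(X^*)=\sqrt{D_n}$. Therefore each of the four blocks $h\in\mathbb R^d$ of $\Phi(\zeta)$ satisfies
$$|h|_{(n)}\le10\kappa\sqrt{D_n/\varepsilon_j}\le10\kappa\sqrt{n/\Lambda}\le\sqrt n.$$
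By Proposition 2.1(i), $H(h)\le2\sqrt n\,|h|_{(n)}\le20\kappa\sqrt{nD_n/\varepsilon_j}$. Thus $K_k\ne\emptyset$ implies $k\le320\kappa\sqrt{nD_n/\varepsilon_j}$, which bounds the length of the stage.

When $K_k$ is empty, $\max_{\zeta\in K_0}\min_{i\le k}\psi_i(\zeta)<U_j/8$. The $\psi_i$ are continuous and concave, and $K_0$ is compact and convex, so the minimax theorem provides weights satisfying (3.6).

Finally, $\varepsilon\ge\Lambda/n^2$ by Proposition 2.1(i). Hence
$$j_*+1\le1+\log_2(1/\varepsilon)\le2/\sqrt\varepsilon\le2n/\sqrt\Lambda.$$
Also $\sqrt{nD_n/\varepsilon_j}=2^{-j/2}n/\sqrt\Lambda$. The total number of proximal steps is therefore at most $(2+1100\kappa)n/\sqrt\Lambda=n/2$. □

Next we describe what a stage accomplishes. Say that $\xi^\circ\in\mathbf E$ has *defect at most* $V\ge0$ if
$$q(\xi-\xi^\circ)\ge-V\qquad\text{for all }\xi\in G.$$
This is membership in an enlargement of $G$ in the sense of [4]. The last step of the next proof is the transportation formula of that paper.

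**Lemma 4.3.** *Suppose that at stage $j$ some $\xi^\circ\in\mathbf E$ has defect at most $V$, where $\Theta(\xi^\circ-\bar\xi^j)+V\le U_j$. Then $\Theta(\bar\xi^{j+1}-\bar\xi^j)\le9U_j$, and $\bar\xi^{j+1}$ has defect at most $U_{j+1}$.*

*Proof.* Translating $G$, we may assume that $\bar\xi^j=0$. Write
$$U=U_j,\qquad\bar\xi=\bar\xi^{j+1},\qquad t=\sqrt{\Theta(\bar\xi)},\qquad\bar q=\sum_i\theta_iq(\xi^i).$$
Condition (3.6) says that $\bar q<[\bar\xi,\zeta]+\Theta(\zeta)+U/8$ whenever $\Theta(\zeta)\le9U$. By (3.2),
$$\bar q<s^2-2st+U/8\qquad(0\le s\le3\sqrt U). \tag{4.2}$$
On the other hand, averaging the inequalities $q(\xi^i-\xi^\circ)\ge-V$ and using (3.2) gives
$$\bar q\ge[\bar\xi,\xi^\circ]-q(\xi^\circ)-V\ge-2t\sqrt U-U.$$
Comparing this with (4.2) for $s=3\sqrt U$, we get $4t\sqrt U<(10+\frac18)U$. Hence $t<3\sqrt U$, which is the first assertion.

We may now take $s=t$ in (4.2), obtaining
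$$\bar q<-\Theta(\bar\xi)+U/8\le q(\bar\xi)+U/8.$$
For every $\xi\in G$, (3.1) then gives
$$0\le\sum_i\theta_iq(\xi-\xi^i)=q(\xi-\bar\xi)+\bar q-q(\bar\xi)<q(\xi-\bar\xi)+U/8.\qquad\square$$

**Theorem 4.4.** *Let $X$ be $\mathbb R^d$ with any norm, and let $A,B$ be maximal monotone operators such that $S_e(A,B)$ meets the unit ball. For every $n\ge1$, Algorithm CS uses at most $n$ evaluations of $(I+\lambda A)^{-1}$ and $(I+\lambda B)^{-1}$ in total, and its output has residual at most*
$$8\min\{1,\ \Lambda D_n/n\}.$$
*If $\varepsilon=\Lambda D_n/n\le1$, then also $\bar P\in\operatorname{conv}G_A$, $\bar Q\in\operatorname{conv}G_B$ and $\|\bar Q-\bar P\|\le6\varepsilon$.*

*Proof.* The number of evaluations is given by Proposition 4.2. Take $P^*\in S_e(A,B)$ with $\|P^*\|\le1$. Then $\operatorname{res}(0)\le2$, which settles the case $\varepsilon>1$.

Let $\varepsilon\le1$. At stage $0$, Lemma 4.3 applies with $\xi^\circ=(P^*,P^*)\in G$ and $V=0$, because $\Theta(\xi^\circ)\le\varepsilon/2=U_0$. By induction it applies at each stage $j\ge1$, with $\xi^\circ=\bar\xi^j$ and $V=U_j$.

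Stage $j$ therefore changes the difference between the two components of the iterate by a vector of norm at most $\sqrt{18\varepsilon_jU_j}=3\varepsilon2^{-j}$. Summing over $j$ gives $\|\bar Q-\bar P\|\le6\varepsilon$. By construction, $(\bar P,\bar Q)\in\operatorname{conv}G$.

Since $2^{j_*+1}\varepsilon>1$, the defect of $(\bar P,\bar Q)$ is at most $U_{j_*+1}\le\varepsilon^4/2$. Proposition 2.4, applied to $A$ and to $B$, provides $(P,Q)\in G$ such that
$$\tfrac12\|P-\bar P\|^2+\tfrac12\|Q-\bar Q\|^2=-q\big((P,Q)-(\bar P,\bar Q)\big)\le\varepsilon^4/2.$$
Consequently,
$$\operatorname{res}(\bar Q)\le\|\bar Q-Q\|+\|\bar Q-\bar P\|+\|\bar P-P\|\le6\varepsilon+2\varepsilon^2\le8\varepsilon.\qquad\square$$

**Corollary 4.5.** *Let the norm be symmetric and $0<\eta\le1$. The implied constants below are absolute.*

i) *Under the hypotheses of Theorem 4.4, $O(d^{1/3}\eta^{-2/3})$ Euclidean resolvents suffice to reach residual $\eta$.*

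ii) *If a closed convex set $C\subset\mathbb R^d$ meets the unit ball, then $O(d^{1/3}\eta^{-2/3})$ Euclidean projections onto $C$ suffice to find a point of $C$ with norm at most $1+\eta$.*

*Proof.* By Proposition 2.1(iii), $\varepsilon\le2\Lambda\sqrt d\,n^{-3/2}$, which gives (i). For (ii), let $A$ and $B$ be the normal cones of $C$ and of the unit ball. The first component of $\bar P$ lies in $C$, that of $\bar Q$ lies in the unit ball, and their distance is at most $6\varepsilon$. □

**Remark 4.6.** When $\varepsilon\le1$, explicit points of the two graphs at distance $O(\varepsilon)$ from each other can be obtained with $O(\sqrt{nD_n}\,\log n)$ further evaluations. Run $O(\log n)$ more stages with $\varepsilon_j=1$, until the defect is below $\varepsilon^2/(nD_n)$. Proposition 4.2 bounds their lengths, and together they change $\bar Q-\bar P$ by $O(\varepsilon^2)$.

Then perform one proximal step at the resulting point $\bar\xi$. By (4.1), it gives $\xi\in G$ with $\frac12|\xi-\bar\xi|_\lambda^2=-q(\xi-\bar\xi)\le\varepsilon^2/(nD_n)$. Finally, Proposition 2.1(i) implies $\|\cdot\|\le\sqrt{nD_n}\,|\cdot|_\lambda$ on $X\times X^*$.

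## 5. Lower bounds

Our three lower bounds use one construction. It is a resisting oracle in the sense of Nemirovski and Yudin [22], in which a chain is revealed one link at a time. Related chains appear in [26] for proximal oracles and in [15] for matrix games. Here each link consists of two vectors of equal length in the metric of the current query. One contributes to the solution and the other to the residual.

Fix $\varepsilon>0$ and a deterministic method, which we may assume makes exactly $n$ linear queries. We start with $u_0=0$, $e_0\in X$ and $v_0\in X^*$. After seeing the $k$-th query $(T_k,M_k,s_k)$, we choose $u_k,e_k\in X$ and $v_k\in X^*$. Put
$$W_k=\operatorname{span}\{u_j,e_j:0\le j\le k\},\qquad f_k=(u_{k-1}-e_{k-1})+(u_k+e_k).$$
We answer the query as if $A$ and $B$ were the normal cones of
$$\operatorname{span}\{u_1,\dots,u_k\}\qquad\text{and}\qquad e_0+\operatorname{span}\{f_1,\dots,f_k\},$$
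respectively, and call the answer $(x_k,t_k)$. After the method returns $(z,w)$, we choose $g\in X$ and $g^*\in X^*$. The choices are subject to three conditions.

L1: $\langle u_j,v_k\rangle=0$ for all $j,k$. Moreover, $\langle e_j,v_k\rangle$ equals $\varepsilon$ if $j=k$, and $0$ otherwise.

L2: For $k\ge1$, the vectors $u_k$ and $e_k$ are annihilated by $t_1,\dots,t_{k-1}$, by $s_k$ and by $M_kW_{k-1}$. Moreover, $\langle u_k-e_k,M_k(u_k+e_k)\rangle=0$.

L3: $g$ is annihilated by all $t_k$ and $v_k$, the functional $g^*$ annihilates $W_n$ and $z$, and $\langle g,g^*\rangle=\varepsilon$.

**Lemma 5.1.** *Assume that L1–L3 hold, that $\|\sum_ku_k\|\le1/4$ and that $\|g\|\le1/2$. Then there are two finite dimensional affine subspaces whose normal cones $A,B$ have the following properties: $S_e(A,B)$ meets the unit ball, the method returns $(z,w)$ on $(A,B)$, and*
$$\operatorname{res}(z,w)\ge\frac\varepsilon{\|\sum_{k=0}^nv_k\|_*+\|g^*\|_*}.$$

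*Proof.* Put $f_{n+1}=(u_n-e_n)+g$, and let $A$ and $B$ be the normal cones of
$$Y_A=\operatorname{span}\{u_1,\dots,u_n,g\},\qquad Y_B=e_0+\operatorname{span}\{f_1,\dots,f_{n+1}\}.$$
The point
$$z^*=e_0+\sum_{k=1}^{n+1}f_k=2\sum_{k=1}^nu_k+g$$
belongs to both sets. So $(z^*,0)\in S_e(A,B)$, and $\|z^*\|\le1$.

To see that the answers given are correct for $(A,B)$, we must show that $t_k$ annihilates the directions added after step $k$. By L2 and L3, it annihilates $g$ and all $u_j,e_j$ with $j>k$. This suffices for a query to $A$.

For a query to $B$, it remains to check that $\langle u_k-e_k,t_k\rangle=0$. We have $x_k=x'+\tau(u_k+e_k)$ with $x'\in W_{k-1}$ and $\tau\in\mathbb R$. Hence
$$t_k=s_k-M_kx'-\tau M_k(u_k+e_k),$$
and each of the three terms annihilates $u_k-e_k$ by L2. The method therefore follows the constructed run and returns $(z,w)$.

Let $v=\sum_{k=0}^nv_k$. By L1 and L3, $v$ vanishes on $Y_A$, while $v+g^*$ annihilates every $f_k$ and equals $\varepsilon$ on $Y_B$. Since $\langle z,g^*\rangle=0$,
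$$\varepsilon\le|\langle z,v\rangle|+|\varepsilon-\langle z,v+g^*\rangle|\le\|v\|_*\operatorname{dist}(z,Y_A)+\|v+g^*\|_*\operatorname{dist}(z,Y_B).$$
The sum of these two distances is at most $\operatorname{res}(z,w)$. □

The first application shows that nonlinear kernels, such as those of [13], are needed for uniform rates in infinite dimensions.

**Theorem 5.2.** *If the reflexive space $X$ is not isomorphic to a Hilbert space, then $\mathcal E_n(X)\ge1/8$ for every $n$.*

*Proof.* For every finite dimensional $W\subset X$, there is a closed subspace $Y$ of finite codimension on which $\operatorname{dist}(y,W)\ge\|y\|/3$. Indeed, take finitely many unit functionals that norm $W$ up to a factor $2$, and let $Y$ be their common kernel. For $x\in W$ and $y\in Y$ we then have $\|x\|\le2\|x+y\|$, so $\|y\|\le3\|x+y\|$.

Let $\varepsilon=1$, and choose $v_0,e_0$ with $\|v_0\|_*=\langle e_0,v_0\rangle=1$. At step $k$, let $Y_k$ be the subspace annihilated by $v_0,\dots,v_{k-1}$, $t_1,\dots,t_{k-1}$, $s_k$ and $M_kW_{k-1}$. Choose $u_k\in Y_k$ with $\|u_k\|=1/(4n)$, and put $W=W_{k-1}+\mathbb Ru_k$. Take a closed subspace $Y\subset Y_k$ of finite codimension on which
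$$\langle y,M_ku_k\rangle=\langle u_k,M_ky\rangle=0,\qquad\operatorname{dist}(y,W)\ge\|y\|/3.$$

The space $Y$ is not isomorphic to a Hilbert space. So the continuous inner product norm $\langle y,M_ky\rangle^{1/2}$ is not equivalent to $\|\cdot\|$ on $Y$, and there is $e_k\in Y$ with
$$\langle e_k,M_ke_k\rangle=\langle u_k,M_ku_k\rangle,\qquad\|e_k\|\ge3n.$$
By the Hahn–Banach theorem, there is $v_k$ vanishing on $W$ with $\langle e_k,v_k\rangle=1$ and $\|v_k\|_*\le1/n$. These choices satisfy L1 and L2.

At the end, choose $g$ of norm $1/2$, annihilated by all $t_k$ and $v_k$, at distance at least $1/6$ from $W_n+\mathbb Rz$. Then L3 holds for some $g^*$ with $\|g^*\|_*\le6$, and Lemma 5.1 gives the result. □

We return to $\mathbb R^d$. Call a method a *span method* if every $M_k$ is a multiple of the identity, and if every $s_k$, as well as the output $z$, lies in the linear span of the vectors $x_j,t_j$ received earlier. When started at the origin, the Douglas–Rachford and Peaceman–Rachford methods, their Halpern variants and the method of [9] are all of this type.

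**Proposition 5.3.** *Let the norm be symmetric, $d\ge12$ and $n\le d/3$. Every deterministic span method with $n$ queries has worst-case residual at least $\frac14\min\{1,D_1/(16n)\}$.*

*Proof.* Let $\varepsilon=\min\{1,D_1/(16n)\}$, and take disjoint sets $I_1,I_2$ of $\lfloor d/3\rfloor\ge d/4$ coordinates each. Keeping the largest coordinates of maximizers in (1.3), rearranging and rescaling, we find $x\in\mathbb R^{I_1}$ and $y\in\mathbb R^{I_2}$ with
$$\|x\|\le1/4,\qquad\|y\|_*\le1,\qquad|x||y|=n\varepsilon.$$
Write $x=\sum_{k=1}^nu_k$ with orthogonal vectors $u_k\in\mathbb R^{I_1}$ of equal length, and likewise $y=\sum_{k=1}^nv_k$ in $\mathbb R^{I_2}$. Put $e_k=\varepsilon v_k/|v_k|^2$, so that $|e_k|=|u_k|$.

Let $e_0,v_0$ be multiples of one unused coordinate vector, with $\|v_0\|_*=1$ and $\langle e_0,v_0\rangle=\varepsilon$. Let $g,g^*$ be multiples of another, with $\|g\|=1/2$ and $\langle g,g^*\rangle=\varepsilon$. Then $\|g^*\|_*=2\varepsilon$.

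By induction, $s_k\in W_{k-1}$ and $x_k,t_k\in W_k$, and so $z\in W_n$. Conditions L1–L3 follow from orthogonality, and Lemma 5.1 applies. □

Against a general method, $u_k$ and $v_k$ must satisfy $O(n)$ linear equations that are not known in advance. The next lemma allows us to enforce these equations by small corrections. Its proof uses the leverage score reweighting of Cohen, Lee, Musco, Musco, Peng and Sidford [6].

**Lemma 5.4.** *Let $I\subset\{1,\dots,d\}$, let $F\subset\mathbb R^d$ be a subspace of dimension at most $m$, and let $\alpha>0$. There are a set $I'\subset I$ with $\#(I\setminus I')\le m/\alpha$ and vectors $\gamma^j\in\mathbb R^I$, $j\in I'$, such that*
$$\delta_j-\gamma^j\perp F,\qquad\|\gamma^j\|_\infty\le\alpha,\qquad|\gamma^j|^2\le\alpha.$$

*Proof.* Let $h_i\in\mathbb R^m$ be the rows of a $d\times m$ matrix whose columns span $F$. For $\eta>0$ and $\theta\in(0,1]^I$, put
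$$S=\eta\,\mathrm{Id}+\sum_{i\in I}\theta_ih_ih_i^{\mathsf T}.$$
The function $\log\det S-\alpha\sum_i\log\theta_i$ attains its minimum on $(0,1]^I$. At a minimizer, the numbers $\tau_i=\theta_ih_i^{\mathsf T}S^{-1}h_i$ satisfy $\tau_i\le\alpha$, with equality if $\theta_i<1$. Since $\sum_i\tau_i\le m$, the set $I'=\{j:\theta_j=1\}$ omits at most $m/\alpha$ elements of $I$.

For $j\in I'$ and $i\in I$, put $\gamma_i^j=\theta_ih_i^{\mathsf T}S^{-1}h_j$. Then
$$|\gamma_i^j|\le\sqrt{\tau_i\tau_j}\le\alpha,\qquad|\gamma^j|^2\le\sum_i\theta_i(h_i^{\mathsf T}S^{-1}h_j)^2\le\tau_j\le\alpha.$$
Moreover, $h_j-\sum_i\gamma_i^jh_i=\eta S^{-1}h_j$ has Euclidean norm at most $\sqrt{\eta\alpha}$. Let $\eta\to0$ along a sequence on which $I'$ is constant and the vectors $\gamma^j$ converge. □

**Lemma 5.5.** *Let the norm be symmetric and $n\le10^{-8}d$. Consider $n$ rounds. In round $k$ we are given subspaces $F_k,Z_k\subset\mathbb R^d$ with $\dim F_k\le7n$ and $\dim Z_k\ge d/3$, we choose $h_k$, and we are then given $\theta_k\in(0,1]$. The data may depend on our earlier choices. We can always ensure that*
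$$h_k\perp F_k,\qquad|\Pi_{Z_k}h_k|\ge10^{-6}\frac{r_n(X)}{\sqrt n},\qquad\Big\|\sum_{k=1}^n\theta_kh_k\Big\|\le\frac14.$$

*Proof.* Take $x$ as in Proposition 2.1(ii). Put
$$L=\Big\lfloor\frac d{100n}\Big\rfloor\ge\frac d{200n},\qquad a=(x_n,x_{2n},\dots,x_{Ln}),\qquad\alpha=\frac{700n}d\le10^{-5},\qquad\omega=\alpha\|a\|_1.$$
Since $x$ is decreasing, (2.2) gives $|x|^2\le400n|a|^2$. Also $\|a\|_1\le\|x\|_1/n$. Thus
$$|a|\ge\frac{r_n(X)}{20\sqrt n},\qquad\omega\le\frac{700\|x\|_1}d. \tag{5.1}$$

We will take $h_k=10^{-4}(\chi_k-\gamma_k)$. Here $\chi_k$ consists of the entries of $a$, with signs, placed in new coordinates, and $\gamma_k$ is a correction satisfying
$$\|\gamma_k\|_\infty\le\omega,\qquad|\gamma_k|^2\le10\alpha|a|^2,\qquad\langle\rho_{k-1},\gamma_k\rangle\le0, \tag{5.2}$$
where $\rho_k=\sum_{j\le k}\theta_j\gamma_j$.

Suppose this has been done before round $k$. By (5.2),
$$|\rho_{k-1}|^2\le10n\alpha|a|^2\le10n\omega^2/\alpha=\omega^2d/70.$$
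Let $I_k$ be the set of coordinates outside the supports of $\chi_1,\dots,\chi_{k-1}$ at which $\rho_{k-1}$ has absolute value at most $2\omega$. Each of these two requirements excludes at most $d/100$ coordinates. Lemma 5.4, with $m=7n$, therefore provides $I'\subset I_k$ with $\#I'\ge0.97d$, and vectors $\gamma^j\in\mathbb R^{I_k}$.

Form $\chi$ by placing the entries of $a$ at distinct uniformly random positions in $I'$, with independent random signs. Put $\gamma=\sum_{j\in I'}\langle\chi,\delta_j\rangle\gamma^j$. Then $\chi-\gamma\perp F_k$, $\|\gamma\|_\infty\le\omega$ and $\mathbb E|\gamma|^2\le\alpha|a|^2$. Furthermore,
$$\mathbb E|\Pi_{Z_k}\chi|^2=\frac{|a|^2}{\#I'}\sum_{j\in I'}|\Pi_{Z_k}\delta_j|^2\ge\Big(\frac13-0.03\Big)|a|^2\ge0.3|a|^2.$$
So some outcome satisfies
$$|\Pi_{Z_k}\chi|^2-\frac{|\gamma|^2}{10\alpha}\ge0.2|a|^2.$$
For this outcome, $|\gamma|^2\le10\alpha|a|^2$ and
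$$|\Pi_{Z_k}(\chi-\gamma)|\ge(\sqrt{0.2}-0.01)|a|\ge|a|/4.$$
Take $(\chi_k,\gamma_k)=\pm(\chi,\gamma)$, with the sign chosen so that (5.2) holds. By (5.1), $h_k$ has the first two required properties.

The vectors $\chi_k$ have disjoint supports, so the decreasing rearrangement of $\sum_k\theta_k\chi_k$ is dominated by $x$, and its norm is at most $1$. Since $\gamma_k$ is supported in $I_k$, we have $\|\rho_n\|_\infty\le3\omega$. By (5.1) and (2.1), $\|\rho_n\|\le3\omega\|\mathbf 1\|\le2100$. Hence $\|\sum_k\theta_kh_k\|\le2101\cdot10^{-4}<1/4$. □

**Theorem 5.6.** *Let $X$ be $\mathbb R^d$ with a symmetric norm, and let $1\le n\le10^{-8}d$. Then*
$$\frac16\min\Big\{1,\ 10^{-12}\frac{D_n}n\Big\}\le\mathcal E_n(X)\le8\min\Big\{1,\ \Lambda\frac{D_n}n\Big\}.$$
*The upper bound is attained with Euclidean resolvents and one stepsize. The lower bound holds already for normal cones of affine subspaces.*

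*Proof.* The upper bound is Theorem 4.4. For the lower bound, put
$$\beta=10^{-6}\frac{r_n(X)}{\sqrt n},\qquad\beta^*=10^{-6}\frac{r_n(X^*)}{\sqrt n},\qquad\varepsilon=\min\{1,\beta\beta^*\}.$$
Choose $v_0,e_0$ with $\|v_0\|_*=1$ and $\langle e_0,v_0\rangle=\varepsilon$. We run the procedure of Lemma 5.5 twice in parallel: in $X^*$, with all $\theta_k=1$, to produce the $v_k$, and in $X$ to produce the $u_k$.

At step $k$, the subspace
$$F=\operatorname{span}\{v_0,\dots,v_{k-1},t_1,\dots,t_{k-1},s_k\}+M_kW_{k-1}$$
has dimension at most $4n$. Diagonalize the symmetric part of $M_k$. This gives a number $\vartheta>0$ and an orthogonal decomposition $\mathbb R^d=Z_+\oplus Z_-$, with both summands of dimension at least $\lfloor d/2\rfloor$, such that the eigenvalues are at least $\vartheta$ on $Z_+$ and at most $\vartheta$ on $Z_-$. The subspace $Z=Z_-\cap F^\perp$ has dimension at least $d/3$.

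The procedure in $X^*$ gives $v_k\perp W_{k-1}$ with $|\Pi_Zv_k|\ge\beta^*$. Put
$$e_k=\varepsilon\,\frac{\Pi_Zv_k}{|\Pi_Zv_k|^2}.$$
Then $e_k\perp F$, $\langle e_k,v_k\rangle=\varepsilon$ and $|e_k|\le\varepsilon/\beta^*\le\beta$.

The procedure in $X$ gives $h_k$ orthogonal to $F$, $v_k$, $M_ke_k$ and $M_k^{\mathsf T}e_k$, with $|\Pi_{Z_+}h_k|\ge\beta$. This involves at most $4n+3\le7n$ linear conditions. We have
$$\langle h_k,M_kh_k\rangle\ge\vartheta\beta^2\ge\langle e_k,M_ke_k\rangle>0.$$
Choose $\theta_k\in(0,1]$ so that $u_k=\theta_kh_k$ satisfies $\langle u_k,M_ku_k\rangle=\langle e_k,M_ke_k\rangle$. Conditions L1 and L2 hold, and Lemma 5.5 gives
$$\Big\|\sum_ku_k\Big\|\le\frac14,\qquad\Big\|\sum_{k=0}^nv_k\Big\|_*\le\frac54.$$

Finally, let $Y$ be the orthogonal complement of $W_n$, $z$ and all $t_k,v_k$. Its dimension is at least $d/2$. An extreme point $h$ of $Y\cap[-1,1]^d$ has at least $\dim Y$ coordinates equal to $\pm1$, so $|h|^2\ge d/2$. Put
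$$g=\frac h{2\|\mathbf 1\|},\qquad g^*=\frac{2\varepsilon\|\mathbf 1\|}{|h|^2}\,h.$$
Then L3 holds, $\|g\|\le1/2$, and $\|g^*\|_*\le4\varepsilon\le4$ by (2.1). Lemma 5.1 gives a residual of at least $\varepsilon/6$. □

**Corollary 5.7.** *There is an absolute constant $c>0$ with the following property. Let $1\le p\le\infty$, $\nu=|1/2-1/p|$ and $1/d\le\eta\le c$. Consider pairs $(A,B)$ on $\ell_p^d$ such that $S_e(A,B)$ meets the unit ball. The least number of linear queries with which a deterministic method can guarantee residual $\eta$ is, up to absolute factors,*
$$\big(d^{\nu}/\eta\big)^{1/(1+\nu)}.$$
*The same is true if only Euclidean resolvents with one stepsize are allowed.*

*Proof.* The displayed number $N$ satisfies $1\le N\le d$. By Proposition 2.1(iv), $D_n/n=\eta(N/n)^{1+\nu}$ for $n\le d$. For $n>d$ we have $D_n=d/n\le(d/n)^\nu$, so the same expression is an upper bound for $D_n/n$.

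Apply Theorem 4.4 with $n$ a large constant multiple of $N$, and Theorem 5.6 with $n$ at most a small constant multiple of $N$. At least one query is always needed, as one sees by taking $A=B$ to be the normal cone of either of two opposite unit vectors. □

## References

[1] D. Adil, B. Bullins, A. Jambulapati and A. Sidford, *Convex optimization with p-norm oracles*, arXiv:2410.24158 (2024).

[2] D. Adil, R. Kyng, R. Peng and S. Sachdeva, *Fast algorithms for $\ell_p$-regression*, Journal of the ACM **71** (2024), article 34.

[3] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Advances in Neural Information Processing Systems **31** (2018).

[4] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *$\varepsilon$-enlargements of maximal monotone operators: theory and applications*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1999, 25–43.

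[5] P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, ACM Symposium on Theory of Computing (2011), 273–282.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, Innovations in Theoretical Computer Science (2015), 181–190.

[7] P. L. Combettes and Q. V. Nguyen, *Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set*, Journal of Convex Analysis **23** (2016), 481–510.

[8] A. Dalalyan and A. B. Tsybakov, *Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity*, Machine Learning **72** (2008), 39–61.

[9] J. Eckstein and B. F. Svaiter, *A family of projective splitting methods for the sum of two maximal monotone operators*, Mathematical Programming **111** (2008), 173–199.

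[10] A. Ene and A. Vladu, *Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares*, International Conference on Machine Learning (2019), 1794–1801.

[11] R. Gilad-Bachrach, A. Navot and N. Tishby, *Bayes and Tukey meet at the center point*, Conference on Learning Theory (2004), 549–563.

[12] C. Guzmán, *Open problem: the oracle complexity of smooth convex optimization in nonstandard settings*, Conference on Learning Theory (2015).

[13] A. N. Iusem and B. F. Svaiter, *Splitting methods for finding zeroes of sums of maximal monotone operators in Banach spaces*, Journal of Nonlinear and Convex Analysis **15** (2014), 379–397.

[14] I. Karmarkar, L. O'Carroll and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, preprint (2026).

[15] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

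[16] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, *New variants of bundle methods*, Mathematical Programming **69** (1995), 111–147.

[17] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Mathematics Doklady **6** (1965), 286–290.

[18] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optimization Letters **15** (2021), 405–418.

[19] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM Journal on Numerical Analysis **16** (1979), 964–979.

[20] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures and Algorithms **30** (2007), 307–358.

[21] D. Martínez-Rubio and C. Guzmán, *Stable movement for nondual Lipschitz convex optimization*, preprint (2026). Cited from memory, for attribution only.

[22] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

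[23] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, International Conference on Machine Learning (2022).

[24] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, Journal of the American Statistical Association **62** (1967), 626–633.

[25] S. Simons, *From Hahn–Banach to Monotonicity*, Springer, New York, 2008.

[26] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29** (2016).
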